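# Early Tails Rank Token Cost along Single SGD Runs: Sharp Thresholds in a Cyclic Kernel Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a kernel model of next-token prediction, Anonymous (2027) prove that the early tail exponent of the activation spectrum ranks training regimes by token cost, while the early loss ranks them backwards. Their theorem concerns a noiseless gradient flow. We extend it to individual runs of mini-batch SGD, with step size a constant fraction of the stability limit. Let the target energies decay as $k^{-p}$ and the learning rates as $k^{-q}$. When all regimes satisfy $\max(1/2,p-1)<q<\min(1,p)$, both rankings hold with probability tending to one as the vocabulary grows. For $p>1$ and $q>1/2$, the tail at rank $R$ can be read after $n\gg R$ examples, with no dependence on the vocabulary size. For $p>1$, each boundary marks a change of behavior. Below $q=1/2$ noise hides the rate exponent, across $q=p-1$ it reverses the cost ranking, and above $q=1$ the early loss ranks correctly.

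## 1 Introduction

An early diagnostic is useful if it identifies the cheapest run of a sweep long before the runs finish. Anonymous (2027) find that the tail exponent of the activation covariance does this for language models. They explain the finding with a kernel gradient flow on $\mathbb Z_c$, in which frequency $k$ is learned at rate $\rho_k\propto k^{-q}$ and all regimes share the budget $\Gamma=\sum_k\rho_k$. Their main result (their Theorem 4) concerns sufficiently early times and sufficiently low targets. It states that the tail exponent has Spearman correlation $+1$ with the time to target, and that the loss has correlation $-1$.

That theorem leaves its time and target thresholds unquantified and, as its authors note, omits SGD fluctuations. The budget they motivate is a constant fraction of the stability limit, where fluctuations matter at leading order. For $q=0$ and batch size one, noise changes the decay rate of the loss by a factor $1-\Gamma$. For $q>1$, the expected noise variance exceeds the signal in every sufficiently unlearned direction (Remark 6).

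We prove the forecast for the stochastic algorithm, with one run per regime and explicit scales for the checkpoint and the target. The tail survives because most of the noise lies in a subspace of small dimension, and so shifts ranks only slightly. We also identify ranges of exponents in which the forecast fails. Two supporting results hold at every vocabulary size without a power-law assumption.

**Related work.** Liu et al. (2026) prove a deterministic ordering by tail exponent under matched head progress. The mean loss of least-squares SGD is well understood. Varre et al. (2021) give last-iterate bounds. Velikanov et al. (2023) show that second moments close exactly for translation-invariant kernels, and derive the stability condition. We use their recursion, and the Malthusian exponent used for SGD by Paquette et al. (2021). The lines $q=1/2$, $q=1$ and $q=p-1$ already occur in phase diagrams for the mean loss (Paquette et al., 2024; Wang et al., 2026). Single-run losses have been analyzed in high-dimensional limits (Collins-Woodfin & Paquette, 2023) and in power-law models (Wen et al., 2026). These SGD results describe the loss, whereas the forecast also needs the sorted eigenvalues of the learned covariance. Our bounds on those are in the spirit of relative perturbation theory for graded matrices (Li, 1998) and sample covariances (Jirak & Wahl, 2018; Barzilai & Shamir, 2024).

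## 2 Framework

### 2.1 Task and learner

The task is that of Anonymous (2027). Let $c=2m+1$. A uniform token $a\in\mathbb Z_c$ generates the context $(a,a+d,\dots,a+(L-1)d)$ and the target scores $Y(a)_v=\mathfrak s(v-a-Ld)$, $v\in\mathbb Z_c$, where $\mathfrak s$ is real with mean zero. The target energies
$$w_k=\frac1c\Big|\sum_v\mathfrak s(v)e^{-2\pi ikv/c}\Big|^2,\qquad 1\le k\le m,$$
are assumed positive and nonincreasing.

A *regime* consists of a batch size $B$ and rates $\rho_1\ge\dots\ge\rho_m>0$. Starting from $f=0$, each step draws fresh independent uniform tokens $a_1,\dots,a_B$ and sets
$$f\leftarrow f-\sum_{i=1}^B\kappa(\cdot-a_i)\big(f(a_i)-Y(a_i)\big),\qquad \kappa(a)=2\sum_{k=1}^m\rho_k\cos\frac{2\pi ka}{c}.\tag{1}$$
This is mini-batch SGD on fixed features, with the step size absorbed into the rates. All regimes are assumed *stable*:
$$B\rho_1\le\frac12,\qquad \theta:=\sum_k\frac{\rho_k}{1-B\rho_k/2}<1.$$
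As $B\rho_1\to0$, this admits every budget below the mean-square stability limit $\Gamma=1$.

### 2.2 Diagnostics

After $n$ examples, with $n$ a multiple of $B$, the loss and the activation covariance are
$$\mathcal L(n)=\tfrac12\mathbb E_a\|f(a)-Y(a)\|^2,\qquad \Sigma(n)=\mathbb E_a[f(a)f(a)^\top].$$
Both are random, since we do not average over the training data. The *cost* of a target is the first $n$ at which $\mathcal L(n)$ is at most that target.

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\Sigma(n)$. Under the flow they come in equal pairs, so we put $\Lambda_k=\sigma_{2k}^2$. The *tail exponent* $\widehat\alpha(n)$ is minus the least-squares slope of $\log\Lambda_k$ against $\log k$ on $R\le k\le2R$.

## 3 Early Tails Forecast Token Cost under Sampling Noise

Proofs are in Appendix A.

**Spectrum of one run.** For $1\le j\le2m$, define
$$K_j=\rho_{\lceil j/2\rceil},\qquad D_j=w_{\lceil j/2\rceil}^{1/2},\qquad G_j=1-(1-BK_j)^{n/B}.$$
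For a positive sequence $v$, let $d_J(v)=\sum_j\min(1,v_j^2/v_J^2)$.

**Proposition 1 (Finite-sample spectrum).** *Let $n>0$, $0\le l<J\le2m$ and $0<\eta<1$. Except with probability at most*
$$\frac{(1/n+K_{l+1})\,d_J(G)\,d_J(D)}{(1-\theta)(l+1)\eta^2},$$
*every $j$ with $2l<j\le J-2l$ satisfies*
$$(1-\eta)\,G_{j+2l}D_{j+2l}\le\sigma_j\le(1-\eta)^{-1}G_{j-2l}D_{j-2l}.$$

Taking $l=0$ and $\Gamma\to0$ with $n\Gamma$ fixed recovers the spectrum $w_k(1-e^{-n\rho_k})^2$ of the flow. Taking $l$ to be a small fraction of $J$ handles a constant budget.

**Deep targets.** For the mean loss, the advantage of flat profiles holds for all energies and extends beyond power laws.

**Proposition 2 (Majorization).** *Consider two regimes with the same batch size, where $\rho'\ne\rho$ majorizes $\rho$. Then $\mathbb E\mathcal L$ reaches every sufficiently small target strictly before $\mathbb E\mathcal L'$.*

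**The forecast.** The main result concerns the realized tail, loss and cost.

**Theorem 3 (Informal version of Theorem 4).** *Let $w_k=k^{-p}$. Train once in each of $M$ regimes with a common budget and rate exponents*
$$\max(1/2,p-1)<q_1<\dots<q_M<\min(1,p).$$
*With probability tending to one as $m\to\infty$, the early tail exponent has Spearman correlation $+1$ with the cost of a deep target, and the early loss has correlation $-1$. For $p>1$, the checkpoint needs only $n\gg R$ examples.*

The order $R$ cannot be lowered, because $\Sigma(n)$ has rank at most $n$. For $p>1$, Theorem 4 also describes what happens beyond each boundary.

- **The tail can miss $q$.** For $q<1/2$, the fitted exponent is $p$, rather than $p+2q$, while $R\ll n\ll R(m/R)^{1-2q}$.
- **The cost can reverse.** Take $p=1.7$ and rate exponents $0.6$ and $0.8$. The tails read $2.9$ and $3.3$, yet at targets of order $m^{1-p}$ the flatter regime costs more by an unbounded factor.
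- **The early loss can rank correctly.** It does so when all rate exponents exceed $\max(1,p-1)$.

## 4 Conclusion

In an explicit range of exponents, the early-tail forecast holds for individual SGD runs at a constant budget. Several questions remain. Our single-run cost comparison covers targets of order $m^{1-p}$, and for lower targets we compare only mean losses. It does not settle pairs $q<q'\le p-1$ with $q'<1$. For $p\le1$, we do not show that the sample requirement is sharp. Like Anonymous (2027), we take $q$ as given and do not derive it from an adaptive optimizer.

## A The Stochastic Model in Full

### A.1 The forecast and its boundaries

Fix $p\ge0$ and $\Gamma\in(0,1)$, and let $m\to\infty$. Take
$$w_k=k^{-p},\qquad \rho_k=\frac{\Gamma k^{-q}}{\sum_{i\le m}i^{-q}},$$
with a fixed exponent $q\ge0$ for each regime. Batch sizes may vary with $m$ and between regimes. We assume that $\theta$ is bounded away from $1$. When $q<1$ we also assume $B\rho_1\to0$, which means that $B$ is far below the critical batch size, of order $m^{1-q}$. The runs need not be independent.

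We write "whp" for probability tending to one, and $a\ll b$ for $a/b\to0$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters above and on any subscripts. Define
$$N_R(\beta)=2\sum_{k=R+1}^m(R/k)^\beta .$$
For $1\ll R\ll m$, this has order $R$ if $\beta>1$, order $R\log(m/R)$ if $\beta=1$, and order $R(m/R)^{1-\beta}$ if $\beta<1$.

**Theorem 4 (Early tails rank token cost along single runs).** *Let primes refer to a second regime with $q'>q$.*

*(i) Tail. Let $1\ll R\ll m$ and $R\ll n\ll1/\rho_R$. If $n\gg N_R(p)N_R(2q)/R$, then $\widehat\alpha(n)\to p+2q$ in probability. If $p>1$, then without this last condition,*
$$\Lambda_k=(1+o_{\mathbb P}(1))\,n^2\rho_R^2\,k^{-p}\Big[(R/k)^{2q}+\frac{N_R(2q)}n\Big]\quad\text{uniformly on }[R,2R].\tag{2}$$
*Thus, for $p>1$ and $q>0$, the limit is $p+2q$ if and only if $n\gg N_R(2q)$, and it is $p$ if $n\ll N_R(2q)$.*

*(ii) Cost. Fix $\varepsilon>0$, and let $T,T'$ be the costs of the target $\varepsilon m^{1-p}$. If $q>p-1$ or $q'\ge1$, then $T<T'$ whp for every sufficiently small $\varepsilon$. If $q\le p-1<q'<1$, then $T/T'\to\infty$ in probability for every $\varepsilon$.*

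*(iii) Early loss. Let $1\ll n\ll m$. If $|p-1|<q<q'<\min(1,p)$, then $\mathcal L(n)>\mathcal L'(n)$ whp. If $p>1$ and $q>\max(1,p-1)$, then $\mathcal L(n)<\mathcal L'(n)$ whp.*

*Consequently, take regimes $1/2<q_1<\dots<q_M$ with $q_1>p-1$ or $q_2\ge1$. Let $\varepsilon$ be sufficiently small, $1\ll R\ll m$, and*
$$N_R(p)\ll n\ll\min_b1/\rho_R(b).$$
*Then whp the tail exponent and the cost have Spearman correlation $+1$. If also $q_M<\min(1,p)$, then whp the early loss and the cost have correlation $-1$. The range of $n$ is nonempty when $p>1$ or $q_M<\min(1,p)$.*

**Role of noise.** For $q>0$, the reversal in (ii) is caused by sampling. Under the flow with $0<q<1$, the rescaled loss $m^{p-1}\mathcal L(\tau m)$ tends to $\int_0^1x^{-p}e^{-2\tau\Gamma(1-q)x^{-q}}dx$. This decays in $\tau$ at exponential rate $2\Gamma(1-q)$, so the flatter regime wins for small $\varepsilon$ at every $p$.

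### A.2 Proofs

**Fourier coordinates.** List the nonzero frequencies as $(r_j)=(1,-1,2,-2,\dots)$, and put $x(a)=(e^{-2\pi ir_ja/c})_{j\le2m}$. Regard $K,D,G$ as diagonal matrices. Write $t=n/B$ and $S=I-BK$, so that $G=I-S^t$ and
$$e^{-2nK_j}\le S_j^t\le e^{-nK_j},\qquad \frac{nK_j}{1+nK_j}\le G_j\le\min(1,nK_j).$$
We have $\mathbb Exx^*=I$ and $\kappa(a-a')=x(a)^*Kx(a')$. Fourier expansion of $\mathfrak s$ gives $Y(a)^\top=x(a)^*D\Psi$, where $\Psi$ has orthonormal rows.

Let $H_s=\sum_ix(a_i)x(a_i)^*$, summed over batch $s$, and let $P_t=(I-KH_t)\cdots(I-KH_1)$. By (1), $f(a)^\top=x(a)^*(I-P_t)D\Psi$. Hence
$$\mathcal L(n)=\tfrac12\|P_tD\|_F^2,\qquad \sigma_j=\sigma_j\big((I-P_t)D\big),$$
where $\sigma_j(\cdot)$ denotes a singular value. Separating the mean gives
$$P_t=S^t-\Xi_t,\qquad \Xi_t=\sum_{s=1}^tS^{t-s}K(H_s-BI)P_{s-1}.\tag{3}$$
The summands are martingale differences. Since the entries of $x$ have modulus one, every fixed vector $v$ satisfies
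$$\mathbb E|e_j^*(H_s-BI)v|^2=B(\|v\|^2-|v_j|^2).\tag{4}$$
We also use Weyl's inequality:
$$\sigma_{j+l}(A+A')\le\sigma_j(A)+\sigma_{l+1}(A'),\qquad \sigma_{l+1}(A')\le\|A'\|_F/\sqrt{l+1}.\tag{5}$$

Put $\zeta(y)=2y-(B-1)y^2$, which increases on $[0,1/(2B)]$. Define the Malthusian exponent $\mu\in(0,\zeta(\rho_m))$ by
$$\sum_k\frac{2\rho_k^2}{\zeta(\rho_k)-\mu}=1.\tag{6}$$
The root exists and is unique, since the sum increases from at most $\theta$ to infinity. It satisfies $B\mu<1$.

**Lemma 5 (Second moments).**

*(a) $\mathbb E|(\Xi_t)_{ji}|^2\le K_jG_j/(1-\theta)$.*

*(b) With $U(v)=\min(\|v\|^2,\|K^{-1/2}v\|^2/n)$,*
$$\mathbb E\|P_tv\|^2\le\frac{U(v)}{(1-\theta)^2},\qquad \mathbb E\|\Xi_tv\|^2\le\frac{2\operatorname{tr}(KG)\,U(v)}{(1-\theta)^2},\qquad B\sum_{s\ge0}\mathbb E\|P_sv\|^2\le\frac{\|K^{-1/2}v\|^2}{1-\theta}.$$

*(c) For a fixed matrix $Z$, let $V_s=\sum_j\|e_j^*P_sZ\|^2/(\zeta(K_j)-\mu)$. Then $V_s/(1-B\mu)^s$ is a martingale.*

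*(d) For $J\le m$, except with probability at most $4e^{4nK_J}JK_J/(1-\theta)$,*
$$\min_{n'\le n}\mathcal L(n')\ge\tfrac18e^{-4nK_J}Jw_J.$$

*Proof. Parts (a) and (b).* We bound a renewal inequality. Let $y_t=\mathbb E\|P_tv\|^2$, $z_t=\mathbb E\|\Xi_tv\|^2$ and $g_u=B\sum_jK_j^2S_j^{2u}$. By (3) and (4),
$$y_t=\|S^tv\|^2+z_t,\qquad z_t\le\sum_{s<t}g_{t-1-s}\,y_s .$$
Summing geometric series gives $\omega_t:=\sum_{u<t}g_u\le\min(\theta,\operatorname{tr}KG)$. Induction then gives $y_t\le\|v\|^2/(1-\theta)$ and $z_t\le\omega_t\|v\|^2/(1-\theta)$. Applying (3) and (4) to row $j$ alone, with $v=e_i$, proves (a), because $BK_j\sum_{u<t}S_j^{2u}\le G_j$.

Let $b=\|K^{-1/2}v\|^2/B$. Both $\sum_s\|S^sv\|^2$ and $\sup_ss\|S^sv\|^2$ are at most $b$. Summing the renewal inequality gives $\sum_sy_s\le b/(1-\theta)$. Since $g$ decreases, $(u+1)g_u\le\omega_t$ for $u<t$. Splitting $t=(t-s)+s$ therefore gives
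$$tz_t\le\omega_t\Big(\sum_sy_s+\max_{s<t}sy_s\Big).$$
By induction, $ty_t\le b/(1-\theta)^2$, and then $tz_t\le2\omega_tb/(1-\theta)^2$. This proves (b).

*Part (c).* By (4), the squared row norms $X_j$ of $P_sZ$ have conditional mean
$$(1-B\zeta(K_j))X_j+BK_j^2\sum_iX_i$$
after one more step. Divide by $\zeta(K_j)-\mu$, sum over $j$, and use (6).

*Part (d).* Let $\Pi$ project onto the indices $J<j\le2J$. Then $\Pi P_s\Pi D=S^s(\Pi D-M_s)$, where $M_s=S^{-s}\Pi\Xi_s\Pi D$ is a martingale. By (a),
$$\mathbb E\|M_t\|_F^2\le e^{4nK_J}JK_J\|\Pi D\|_F^2/(1-\theta).$$
Doob's inequality gives $\max_{s\le t}\|M_s\|_F\le\frac12\|\Pi D\|_F$ with the stated probability. The claim follows from $\|\Pi D\|_F^2\ge Jw_J$. □

**Remark 6.** The last summand of (3) alone gives $\mathbb E|(\Xi_t)_{1i}|^2\ge B\rho_1^2S_i^{2t-2}$ for $i\ne1$. For $q>1$ we have $\rho_1\asymp1$. The expected activation variance along an unlearned vocabulary frequency $k$ is then of order $w_k$, whereas the flow predicts $w_k(n\rho_k)^2$. The mean of $\Sigma(n)$ therefore does not reveal the tail.

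**Lemma 7 (Graded perturbations).** *Let $G,D$ be diagonal with positive nonincreasing entries. Define the diagonal truncations $\bar G=\min(I,G/G_J)$ and $\bar D=\min(I,D/D_J)$. If $\|\bar GE\bar D\|\le\eta<1$, then $A=G(I+E)D$ satisfies*
$$(1-\eta)G_jD_j\le\sigma_j(A)\le G_jD_j/(1-\eta)\qquad(j\le J).$$

*Proof.* Lowering $J$ only shrinks $\bar G$ and $\bar D$, so we may assume $j=J$. Put $F=\bar GE\bar D$. The leading $j\times j$ blocks of $E$ and $F$ agree. The corresponding block of $A$ thus has least singular value at least $(1-\eta)G_jD_j$, which proves the lower bound.

For the upper bound, split the indices after $j-1$. Subtracting a matrix of rank $j-1$ from $A$ leaves only its Schur complement,
$$G_jD_j\big[\bar G_2\bar D_2+F_{22}-F_{21}(I+F_{11})^{-1}F_{12}\big].$$
The bracket has norm at most $1+\eta+\eta^2/(1-\eta)=1/(1-\eta)$. □

**Proof of Proposition 1.** We remove a low-rank part of the noise and apply Lemma 7 to the rest. Write $(I-P_t)D=G(I+E)D$ with $E=G^{-1}\Xi_t$. Let $F$ be $\bar GE\bar D$ with its first $l$ rows set to zero. Lemma 5(a) and $K_j/G_j\le1/n+K_j$ give
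$$\mathbb E\|F\|_F^2\le(1/n+K_{l+1})\,d_J(G)\,d_J(D)/(1-\theta).$$
By Markov's inequality, $\sigma_{l+1}(F)\le\eta$ with the stated probability. On this event, a change of rank at most $2l$ to $E$ makes Lemma 7 applicable. Inequality (5) finishes the proof. □

**Proof of Proposition 2.** By Lemma 5(c) with $Z=D$, the ratio $\mathbb E\mathcal L(n)/(1-B\mu)^t$ lies between positive constants independent of $t$. It therefore suffices to show $\mu>\mu'$.

Majorization places every $\rho_k$ in $[\rho_m',\rho_1']$. On this interval $\varphi(y)=2y^2/(\zeta(y)-\mu')$ is convex, because $\zeta$ is concave and $y^2/z$ is jointly convex and decreasing in $z>0$. It is rational with a pole, so it is affine on no interval and is strictly convex. Karamata's inequality gives $\sum_k\varphi(\rho_k)<\sum_k\varphi(\rho_k')=1$. By (6), $\mu>\mu'$. □

For $q<1$, the costs of different regimes can differ by only a constant factor. We therefore need the exact decay rate of a single run.

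**Lemma 8 (Single runs on the time scale $m$).** *Let $q<1$. There are $\bar\mu(q)>0$, strictly decreasing in $q$, and constants $C_1,C_2>0$ such that, for every fixed $\tau>0$ and $\eta\in(0,1/2]$, whp*
$$\min_{n\le\tau m}\mathcal L(n)\ge C_1m^{1-p}e^{-\bar\mu\tau}\int_\eta^1y^{q-p}\,dy,\tag{7}$$
*and, if $q>p-1$,*
$$\min_{n\le(\tau+1)m}\mathcal L(n)\le C_2m^{1-p}e^{-\bar\mu\tau}.\tag{8}$$

*Proof. Step 1: the rate.* Let $r(y)=\Gamma(1-q)y^{-q}$. Uniformly in $k$, we have $m\rho_k\sim r(k/m)$ and $\zeta(\rho_k)\sim2\rho_k$. For $0\le z<2r(1)$, the sum in (6), evaluated at $z/m$, thus converges to
$$\int_0^1\frac{2r(y)^2}{2r(y)-z}\,dy.$$
This integral increases from $\Gamma$ to infinity as $z\uparrow2r(1)$. Hence $m\mu\to\bar\mu$, where $\bar\mu\in(0,2r(1))$ makes the integral equal to one.

Let $\tilde r$ be the profile of an exponent $\tilde q\in(q,1)$. The two profiles have equal integrals and cross once, at a height $r_0$. Before the crossing $\tilde r>r\ge r_0$, and after it $\tilde r<r\le r_0$. The function $\varphi(u)=2u^2/(2u-\bar\mu(\tilde q))$ is strictly convex on $[\tilde r(1),\infty)$. Away from the crossing,
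$$\varphi(\tilde r)-\varphi(r)>\varphi'(r)(\tilde r-r)\ge\varphi'(r_0)(\tilde r-r).$$
Integration gives $\int\varphi(r)<1$, so $\bar\mu(q)>\bar\mu(\tilde q)$.

*Step 2: one batch.* Put $\phi_i=K^{1/2}x(a_i)$ and $Q=I-\sum_i\phi_i\phi_i^*$. Since $\|\phi_i\|^2=2\Gamma$, for large $m$,
$$\mathbb EQ^2=I-BK\big(2-2\Gamma-(B-1)K\big)\preceq I-(1-\Gamma)BK.\tag{9}$$

We claim that also $\mathbb EQ^4\preceq I$. Shifting all tokens by one conjugates $Q$ by a diagonal unitary with distinct entries, so $\mathbb EQ^4$ is diagonal. Let $X$ have columns $x(a_i)$, and write $X^*KX=2\Gamma I+\mathsf N$, where $\mathsf N$ has zero diagonal. With the cubic $\psi(y)=(1-(1-y)^4)/y$,
$$(I-Q^4)_{jj}=K_j\,e_j^*X\,\psi(2\Gamma I+\mathsf N)\,X^*e_j .$$
The term of degree zero in $\mathsf N$ is $K_jB\psi(2\Gamma)>0$. For $\ell=1,2,3$, expand $e_j^*X\mathsf N^\ell X^*e_j$ over words of $\ell+1$ sample indices in which adjacent indices differ. The expectations are:

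| Pattern | Expectation |
|---|---|
| 12, 123, 1234 | $K_j,\ K_j^2,\ K_j^3$ |
| 121, 1231 | $\operatorname{tr}K^2,\ \operatorname{tr}K^3$ |
| 1213, 1232 | $K_j\operatorname{tr}K^2$ |
| 1212 | modulus at most $\mathbb E\lvert\kappa\rvert^3\le2\operatorname{tr}K^2$ |

A pattern with $v\ge2$ distinct indices contributes $O(B^v\rho_1^{v-1})=o(B)$, uniformly in $j$. This proves the claim. For every fixed $\mathsf C\succeq0$, it follows that
$$\mathbb E\operatorname{tr}\big[(Q\mathsf CQ)^2\big]\le\mathbb E\operatorname{tr}(\mathsf C^2Q^4)\le\operatorname{tr}\mathsf C^2.\tag{10}$$

Next, let $h$ be real diagonal with $\|h\|\lesssim1$, and let $Q_i=Q+\phi_i\phi_i^*$. Removing sample $i$ changes $\operatorname{tr}(hQ\mathsf CQ)$ by at most
$$\|\mathsf C\phi_i\|\big(2\|Q_ih\phi_i\|+\|h\|\|\phi_i\|^3\big).$$
The matrix $Q_i$ is independent of $\phi_i$, and $\mathbb EQ_i^2\preceq I$ by (9) for $B-1$ samples. Also $\mathbb E\|\mathsf C\phi_i\|^2\le\rho_1\operatorname{tr}\mathsf C^2$. The Efron–Stein inequality gives
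$$\operatorname{Var}\operatorname{tr}(hQ\mathsf CQ)\lesssim B\rho_1\operatorname{tr}\mathsf C^2.\tag{11}$$

*Step 3: concentration.* Let $Z$ be $D$ with its entries $j\le2\eta m$ set to zero, and put
$$\mathsf C_s=K^{-1/2}P_sZZ^*P_s^*K^{-1/2}.$$
Each batch updates this matrix by $\mathsf C\mapsto Q\mathsf CQ$. The process in Lemma 5(c) is $V_s=\operatorname{tr}(h\mathsf C_s)$ with $h=K(\zeta(K)-\mu)^{-1}$. Step 1 gives $1/2\le h_j\lesssim1$. The nonzero entries of $\mathsf C_0$ are comparable, so for large $m$,
$$V_0\asymp m^{2-p}\int_\eta^1y^{q-p}dy,\qquad \operatorname{tr}\mathsf C_0^2\lesssim_\eta V_0^2/m.$$
By (10) and (11), the martingale of Lemma 5(c) has variance $O_{\eta,\tau}(\rho_1V_0^2)=o(V_0^2)$ up to $(\tau+1)m$ examples. The same holds for the martingale part of $\operatorname{tr}\mathsf C_s$. Since $B\mu\to0$, Doob's inequality gives
$$V_s=(1+o_{\mathbb P}(1))\,V_0e^{-\bar\mu sB/m}\quad\text{uniformly for }sB\le(\tau+1)m.$$
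Now $2\mathcal L(sB)\ge\|P_sZ\|_F^2=\operatorname{tr}(K\mathsf C_s)\gtrsim V_s/m$, which proves (7).

*Step 4: the upper bound.* Let $q>p-1$, so that $V_0\lesssim m^{2-p}$ uniformly in $\eta$. Put $t_1=\lfloor\tau m/B\rfloor$ and $t_2=\lfloor(\tau+1)m/B\rfloor$. The drift bound (9) and Step 3 give, whp,
$$(1-\Gamma)B\sum_{s=t_1}^{t_2-1}\|P_sZ\|_F^2\le\operatorname{tr}\mathsf C_{t_1}+o_{\mathbb P}(V_0)\lesssim m^{2-p}e^{-\bar\mu\tau}.$$
For the omitted columns, Lemma 5(b) gives
$$B\sum_s\mathbb E\|P_s(D-Z)\|_F^2\lesssim\eta^{1+q-p}m^{2-p}.$$
Since $B(t_2-t_1)\sim m$, the average loss over these steps is at most $C_2m^{1-p}e^{-\bar\mu\tau}$, except with probability $O(\eta^{1+q-p}e^{\bar\mu\tau})+o(1)$. The constant $C_2$ depends on neither $\eta$ nor $\tau$. Letting $\eta\to0$ after $m\to\infty$ proves (8). □

**Proof of Theorem 4.** *Part (i): enough samples reveal the tail.* Fix $\delta\in(0,1/20)$ and put $l=\lceil\delta R\rceil$. Then $nK_l\to0$, so $G_j\sim nK_j$ uniformly for $j>l$.

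Apply Proposition 1 with $J=6R$. We have $d_J(D)\lesssim N_R(p)$ and $d_J(G)\lesssim N_R(2q)$, so the failure probability is $O_{\delta,\eta}(N_R(p)N_R(2q)/(nR))$. On the window, an index shift of $2l$ changes $G_jD_j$ by a factor $1+O(\delta)$. Since $\delta$ and $\eta$ are arbitrary, $n\gg N_R(p)N_R(2q)/R$ implies
$$\Lambda_k=(1+o_{\mathbb P}(1))\,n^2\rho_k^2k^{-p}\quad\text{uniformly on }[R,2R].$$
A uniform relative error $o(1)$ changes the fitted slope by $o(1)$, because the variance of $\log k$ on the window is bounded below. This proves the first assertion. It also proves (2) for $p>1$ and $q>1/2$, where $N_R(p)\asymp N_R(2q)\asymp R$.

*Part (i): the noise floor.* Let $p>1$ and $q\le1/2$. We compare the run with a sum of independent rank-one matrices. Let $\Pi$ project onto $j>l$, and put
$$\nu=\operatorname{tr}(\Pi K^2),\qquad \Omega=(n^2K_l^2+n\nu)w_R.$$
Since $N_R(2q)\gg R$, we have $\nu\sim\rho_R^2N_R(2q)$. Since $p>1$, we have $\|\Pi D\|_F^2\lesssim_\delta Rw_R$. Define
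$$A_1=\Pi(I-P_t)\Pi D,\qquad A_2=\Pi K\Big(\sum_{s\le t}H_s\Big)\Pi D.$$
The matrix $A_1$ differs from $(I-P_t)D$ by rank at most $2l$. Also $I-P_t=K\sum_sH_sP_{s-1}$, so
$$A_1-A_2=\Pi K\sum_sH_s(P_{s-1}-I)\Pi D.$$
Here $n\ll m$, so $\operatorname{tr}(KG)\le\sqrt n\operatorname{tr}K^{3/2}\lesssim\sqrt{n/m}\to0$. Lemma 5(a) then gives
$$\xi:=\max_{s\le t,\ i>l}\mathbb E\|(I-P_s)e_i\|^2\le(nK_l)^2+\frac{\operatorname{tr}(KG)}{1-\theta}\to0.$$
Split $H_s=BI+(H_s-BI)$. Use the triangle inequality on the first part and (4) on the second. This yields
$$\mathbb E\|A_1-A_2\|_F^2\le2\xi(n^2K_l^2+n\nu)\|\Pi D\|_F^2=o(R\Omega).\tag{12}$$

Now enumerate all training tokens as $a_1,\dots,a_n$. For $i,j>l$,
$$(A_2^*A_2)_{ij}=D_iD_j\sum_{u,v\le n}\mathsf h(a_u,a_v),\qquad \mathsf h(a,a')=e_i^*x(a)x(a)^*\Pi K^2x(a')x(a')^*e_j.$$
The terms with $u=v$ have modulus $\nu$ and mean $\nu\mathbf 1_{i=j}$. Those with $u\ne v$ have mean $K_j^2\mathbf 1_{i=j}$. Their conditional means given either token have modulus at most $K_l^2$, and their second moment is $\operatorname{tr}(\Pi K^4)\le K_l^2\nu$. By the Hoeffding decomposition, the double sum has variance
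$$O(n\nu^2+n^3K_l^4+n^2K_l^2\nu)=O\big((n^2K_l^2+n\nu)^2/n\big).$$
Summing over $i,j$ gives
$$\mathbb E\|A_2^*A_2-\mathbb EA_2^*A_2\|_F^2\lesssim_\delta R^2\Omega^2/n=o(R\Omega^2).\tag{13}$$

The mean $\mathbb EA_2^*A_2$ is diagonal, with nonincreasing entries $\lambda_j=D_j^2(n\nu+n(n-1)K_j^2)$ for $j>l$. Combining (5), (12) and (13), uniformly for $2R\le j\le4R$,
$$\lambda_{j+5l}-o_{\mathbb P}(\Omega)\le\sigma_j^2\le\lambda_{j-5l}+o_{\mathbb P}(\Omega).$$
In this range $\lambda_j\asymp_\delta\Omega$ and $\lambda_{j\pm5l}=(1+O(\delta))\lambda_j$. Letting $\delta\to0$ proves (2).

The profile in (2) has local decay exponent
$$p+\frac{2q}{1+(k/R)^{2q}N_R(2q)/n}.$$
A least-squares slope is a convex combination of secant slopes. The fitted exponent of this profile therefore lies between the extremes of this expression on $[R,2R]$, which gives the remaining assertions.

*Part (ii): both exponents below one.* If $q>p-1$, Lemma 8 gives, for small $\varepsilon$ and whp,
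$$\frac Tm\le\frac{\log(1/\varepsilon)}{\bar\mu(q)}+O(1),\qquad \frac{T'}m\ge\frac{\log(1/\varepsilon)}{\bar\mu(q')}-O(1).$$
The constants do not depend on $\varepsilon$, and $\bar\mu(q)>\bar\mu(q')$. Hence $T<T'$ whp for small $\varepsilon$.

If $q\le p-1<q'$, then (8) gives $T'\lesssim_\varepsilon m$ whp. For the flatter regime, the integral in (7) diverges as $\eta\to0$. Hence $T>\tau m$ whp for every fixed $\tau$, which proves the reversal.

*Part (ii): $q'\ge1$.* By Lemma 5(b), applied conditionally, a block of $O(1/\rho_m)$ examples reduces the expected loss by a factor $e$. Since $\mathcal L(0)\le m$, after $\lceil(p+1)\log m\rceil$ blocks the expected loss is at most $m^{-p}$. Thus whp
$$T\lesssim(\log m)/\rho_m\lesssim1/\rho_m',$$
with constants independent of $\varepsilon$.

For the steeper regime, $mK_m'\le2^{q'}m\rho_m'\to0$. Lemma 5(d) with $J=m$ gives $T'>\tau/\rho_m'$ whp whenever $\varepsilon<\frac18\exp(-2^{q'+2}\tau)$. Choose $\tau$ large and then $\varepsilon$ small.

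*Part (iii): inversion.* We show that the gap between the noiseless losses exceeds the fluctuations. Put
$$u=\min(1,n\rho_1),\qquad k_*=\max(1,n\rho_1)^{1/q},\qquad \Delta=uk_*^{1-p}.$$
Then $n\rho_k=u(k_*/k)^q$. Since $\rho_1\asymp m^{q-1}$ and $n\ll m$, we have $k_*\ll m$ and
$$\Delta\asymp nm^{-p}(m/k_*)^{p+q-1}\gg nm^{-p}.\tag{14}$$
Let $\mathcal F=\frac12\|S^tD\|_F^2$. By (3),
$$\mathcal L(n)=\mathcal F-\operatorname{Re}\sum_jS_j^tD_j^2(\Xi_t)_{jj}+\tfrac12\|\Xi_tD\|_F^2 .$$
By Lemma 5(a) and $q>|p-1|$, the middle term has expected modulus
$$\lesssim n^{-1/2}\sum_kk^{-p}\min\big(n\rho_k,(n\rho_k)^{-1}\big)\lesssim n^{-1/2}\Delta.$$
For the last term, the hypotheses allow us to choose $\max(0,1-p)<\beta_1<\beta_2<\min(q,1-q)$. Splitting each sum at $k_*$ gives
$$\sum_kk^{-p}\min\big(1,(n\rho_k)^{-1}\big)\lesssim k_*^{1-p}(m/k_*)^{\beta_1},$$
$$\operatorname{tr}(KG)\lesssim um^{q-1}\Big(k_*^{1-q}+k_*^q\sum_{k_*\le k\le m}k^{-2q}\Big)\lesssim u(k_*/m)^{\beta_2}.$$
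Lemma 5(b) now gives $\mathbb E\|\Xi_tD\|_F^2=o(\Delta)$. So $\mathcal L(n)=\mathcal F+o_{\mathbb P}(\Delta)$, and likewise $\mathcal L'(n)=\mathcal F'+o_{\mathbb P}(\Delta')$.

It remains to bound
$$\mathcal F-\mathcal F'\ge\sum_kk^{-p}\big(e^{-4n\rho_k}-e^{-2n\rho_k'}\big).$$
Since $\rho_k'/\rho_k\asymp(m/k)^{q'-q}$, there is a constant $\gamma>0$ with $\rho_k'\ge4\rho_k$ for $k\le\gamma m$. For these $k$, the bracket is at least $e^{-y}-e^{-2y}\ge0$ for every $y\in[4n\rho_k,n\rho_k']$. Taking $y=4n\rho_k$ on $[k_*,2k_*]$ shows that these terms sum to $\gtrsim\Delta$. Taking $y=n\rho_k'$ on $[k_*',2k_*']$ shows that they sum to $\gtrsim\Delta'$.

The terms with $k>\gamma m$ sum to at least $-O(nm^{-p})$, which is negligible by (14). Hence $\mathcal F-\mathcal F'\gtrsim\Delta+\Delta'$, and $\mathcal L(n)>\mathcal L'(n)$ whp.

*Part (iii): no inversion.* Here $\rho_k\asymp k^{-q}$. Since $p>1$ and $q>p-1$, Lemma 5(b) gives
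$$\mathbb E\mathcal L(n)\lesssim\sum_kk^{-p}\min(1,k^q/n)\lesssim n^{-(p-1)/q}.$$
For the steeper regime take $J=\lceil n^{1/q'}\rceil$, so that $nK_J'\lesssim1$ and $JK_J'\to0$. Lemma 5(d) gives $\mathcal L'(n)\gtrsim n^{-(p-1)/q'}$ whp. Markov's inequality completes the comparison.

*The consequence.* Since every $q_b>1/2$, the sample condition in (i) reduces to $n\gg N_R(p)$. By (i), (ii) and a union bound, whp both the tail exponents and the costs increase strictly with $b$.

If $q_M<\min(1,p)$, the hypotheses force $q_1>|p-1|$ and $n\ll m$. By (iii), whp the early losses then decrease strictly with $b$.

Finally, we check that the range of checkpoints is nonempty. For $p>1$, this follows from $N_R(p)\asymp R$ and $R\rho_R(b)\to0$. For $q_M<\min(1,p)$, it follows from $N_R(p)\ll m(R/m)^{q_M}\asymp\min_b1/\rho_R(b)$. □
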